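# A SHORT CONVERGENCE PROOF FOR THE RELAXED HYBRID STEEPEST DESCENT METHOD WITH CONJUGATE GRADIENT DIRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nimana, Paeko and Petrot proved that, under suitable control conditions, their relaxed hybrid steepest descent method converges strongly to the minimizer of a smooth strongly convex function over the fixed points of a nonexpansive operator in a bounded closed convex subset of a Hilbert space, provided that such fixed points exist. We give a short, self-contained proof of their full theorem. The iterates are compared with near-minimizers of a quadratic penalty problem, which leads to a single linear recursion. The proof needs no weak compactness, demiclosedness principle, subsequences or case distinction.

2020 *Mathematics Subject Classification.* 47H09, 47J25, 65K10.

*Key words and phrases.* Hybrid steepest descent method, strong convexity, nonexpansive operator, quadratic penalty, asymptotic radius.

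## 1. Introduction

Let $H$ be a real Hilbert space, and write $\mathrm{Fix}(T)$ for the set of fixed points of an operator $T:H\to H$. We study the problem

$$\begin{array}{ll}\text{minimize}& f(x)\\ \text{subject to}& x\in C:=X\cap \mathrm{Fix}(T),\end{array}\tag{1.1}$$

in which $f$ is strongly convex and differentiable, $T$ is nonexpansive, and $X$ is bounded, closed and convex.

Goldstein's gradient projection method [6] would require a projection onto $C$ at every step. Yamada's hybrid steepest descent method [18] handles a fixed-point constraint through evaluations of $T$, and Iiduka and Yamada [9] equipped it with a conjugate gradient direction. Nimana, Paeko and Petrot [13] added a relaxation step and a projection onto $X$. Their main result [13, Theorem 3.2] is the strong convergence of the resulting scheme, recalled below as Algorithm 1.

The proof in [13], like that of the related result in [14], estimates the distance from the iterates to the solution. It combines Yamada's contraction estimate with Xu's lemma [17], and treats two cases, the second by Maingé's lemma [12]. In each case an error term is controlled by extracting a weak cluster point, applying the demiclosedness principle, and invoking the variational inequality for the solution. The shortest alternative known to us uses a lemma on real sequences that absorbs the case distinction, such as those of Saejung and Yotkaew [15] or He and Yang [8]; see also [1, Lemma 3.1]. Another known device keeps the fixed-point residual, divided by the step size, inside the error term of Xu's lemma. Both routes still need the argument with weak cluster points.

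Our purpose is to remove that argument as well. We measure the asymptotic distance from the iterates to a sequence of near-minimizers of the penalty problems

$$m(K):=\inf_{x\in X}\big\{f(x)+K\|x-Tx\|^2\big\},\qquad K\ge 0. \tag{1.2}$$

The difficult error term is then bounded by $\lim_{K\to\infty}m(K)-m(K_n)$ with $K_n\to\infty$, so it vanishes by the definition of a limit. The solution appears only at the end, as the limit of a Cauchy sequence. We work under the following assumptions.

(A1) $f:H\to\mathbb R$ is $\alpha$-strongly convex and Fréchet differentiable, and $\nabla f$ is bounded on $X$.

(A2) $T:H\to H$ is nonexpansive.

(A3) $X\subseteq H$ is bounded, closed and convex, and $C\neq\emptyset$.

The ingredients are classical. The quadratic penalty goes back to Courant [2]. The asymptotic distance comes from Edelstein's asymptotic center technique [3], and its use with approximate fixed points is standard [5]. Iterates are compared with approximate fixed points, obtained from an implicit scheme, in [7, 16, 18]. Halpern's proof [7] already avoids weak compactness, and proof mining has removed it from related theorems [4, 10], including Yamada's in Körnlein's quantitative analysis [11]. Our contribution is the short proof obtained by combining the penalty with the asymptotic distance.

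## 2. Preliminaries

An operator $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in H$. The metric projection $P_X$ onto $X$ is nonexpansive and fixes each point of $X$.

Expanding the inner products gives, for $u,v\in H$ and $\lambda\in[0,1]$,

$$\|(1-\lambda)u+\lambda v\|^2=(1-\lambda)\|u\|^2+\lambda\|v\|^2-\lambda(1-\lambda)\|u-v\|^2. \tag{2.1}$$

For $\alpha>0$, the function $f$ is *$\alpha$-strongly convex* if, for all $x,y\in H$ and $\lambda\in[0,1]$,

$$f(x+\lambda(y-x))-f(x)\le\lambda\big(f(y)-f(x)\big)-\tfrac{\alpha}{2}\lambda(1-\lambda)\|x-y\|^2.$$

When $f$ is differentiable, we may divide by $\lambda$ and let $\lambda\downarrow0$ to get

$$\langle\nabla f(x),y-x\rangle\le f(y)-f(x)-\tfrac{\alpha}{2}\|x-y\|^2. \tag{2.2}$$

In particular, $f$ is bounded below on bounded sets.

## 3. The method and its convergence

We recall the method of [13], allowing any $\mu>0$.

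**Algorithm 1: Relaxed hybrid steepest descent method**

**Initialization:** Take $x_1\in H$, $\mu>0$, $(\lambda_n)\subset(0,1)$, $(\alpha_n)\subset(0,1]$ and $(\beta_n)\subset[0,\infty)$, and put $d_1:=-\nabla f(x_1)$.

**Iteration:** For $n\ge1$, put

$$\begin{aligned}x_{n+1}&:=P_X\big((1-\lambda_n)x_n+\lambda_nT(x_n+\mu\alpha_nd_n)\big),\\ d_{n+1}&:=-\nabla f(x_{n+1})+\beta_{n+1}d_n.\end{aligned}$$

Our control conditions are

$$\beta_n\to0,\qquad \frac{\alpha_n}{1-\lambda_n}\to0,\qquad \sum_{n=1}^\infty\lambda_n\alpha_n=\infty. \tag{3.1}$$

**Remark 3.1.** In [13, Theorem 3.2], the gradient is $L$-Lipschitz continuous, $\mu\in(0,2\alpha/L^2)$, and

$$\alpha_n\to0,\qquad \sum_{n=1}^\infty\alpha_n=\infty,\qquad \beta_n\to0,\qquad 0<\liminf_{n\to\infty}\lambda_n\le\limsup_{n\to\infty}\lambda_n<1.$$

A Lipschitz gradient is bounded on $X$, and these conditions imply (3.1). Hence the next theorem contains that result.

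**Theorem 3.2.** *Assume (A1)–(A3) and (3.1). Then problem (1.1) has a unique solution, and the sequence $(x_n)$ of Algorithm 1 converges strongly to it.*

*Proof.* **Step 1: The comparison sequence.** The function $m$ in (1.2) is finite, nondecreasing and bounded above by $\inf_Cf$. Thus

$$m_\infty:=\lim_{K\to\infty}m(K)\le\inf_Cf<\infty.$$

For each $k\ge1$, choose $y_k\in X$ with

$$f(y_k)+k\|y_k-Ty_k\|^2\le m_\infty+\frac1k. \tag{3.2}$$

Since $f$ is bounded below on $X$,

$$\|y_k-Ty_k\|\to0\qquad\text{and}\qquad\limsup_{k\to\infty}f(y_k)\le m_\infty. \tag{3.3}$$

Define $\Phi:H\to[0,\infty)$ by

$$\Phi(x):=\limsup_{k\to\infty}\|x-y_k\|^2.$$

From $\|P_Xx-y_k\|\le\|x-y_k\|$ and $\|Tx-y_k\|\le\|x-y_k\|+\|Ty_k-y_k\|$, we get

$$\Phi(P_Xx)\le\Phi(x)\qquad\text{and}\qquad\Phi(Tx)\le\Phi(x)\qquad(x\in H). \tag{3.4}$$

**Step 2: The recursion.** We have $x_n\in X$ for $n\ge2$. With $G:=\sup_X\|\nabla f\|$, it follows for all large $n$ that

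$$\|d_n\|\le G+\tfrac12\|d_{n-1}\|\le\max\{2G,\|d_{n-1}\|\}.$$

So some constant $M$ bounds every $\|d_n\|$ as well as the diameter of $X$. Put

$$s_n:=\mu\alpha_n,\qquad z_n:=x_n+s_nd_n,\qquad K_n:=\frac{1-\lambda_n}{4s_n}.$$

By (3.1), $s_n\to0$ and $K_n\to\infty$. From now on, let $n\ge2$ be so large that $\alpha s_n\le1$.

Apply (2.1) to $x_n-y_k$ and $Tz_n-y_k$, take the upper limit in $k$, and use (3.4). This gives

$$\Phi(x_{n+1})\le(1-\lambda_n)\Phi(x_n)+\lambda_n\Phi(z_n)-\lambda_n(1-\lambda_n)\|x_n-Tz_n\|^2. \tag{3.5}$$

We estimate the last two terms. By the definition of $d_n$ and (2.2),

$$\begin{aligned}\|z_n-y_k\|^2&=\|x_n-y_k\|^2+2s_n\langle\nabla f(x_n)-\beta_nd_{n-1},\,y_k-x_n\rangle+s_n^2\|d_n\|^2\\ &\le(1-\alpha s_n)\|x_n-y_k\|^2+2s_n\big(f(y_k)-f(x_n)\big)+s_n(2\beta_n+s_n)M^2,\end{aligned}$$

so (3.3) yields

$$\Phi(z_n)\le(1-\alpha s_n)\Phi(x_n)+2s_n\big(m_\infty-f(x_n)\big)+s_n(2\beta_n+s_n)M^2. \tag{3.6}$$

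Next, $\|Tz_n-Tx_n\|\le s_nM$ gives $\|x_n-Tx_n\|^2\le2\|x_n-Tz_n\|^2+2s_n^2M^2$. Since $1-\lambda_n=4s_nK_n\le1$, we obtain

$$(1-\lambda_n)\|x_n-Tz_n\|^2\ge2s_nK_n\|x_n-Tx_n\|^2-s_n^2M^2. \tag{3.7}$$

Insert (3.6) and (3.7) into (3.5), and write $\gamma_n:=\alpha\lambda_ns_n\in(0,1)$. Then

$$\Phi(x_{n+1})\le(1-\gamma_n)\Phi(x_n)+\frac{2\gamma_n}{\alpha}\Big[m_\infty-f(x_n)-K_n\|x_n-Tx_n\|^2+(\beta_n+s_n)M^2\Big]. \tag{3.8}$$

By (1.2), the bracket is at most $m_\infty-m(K_n)+(\beta_n+s_n)M^2$, which tends to $0$.

**Step 3: The limit.** Let $\varepsilon>0$. By (3.8), there is $N$ such that

$$\Phi(x_{n+1})-\varepsilon\le(1-\gamma_n)\big(\Phi(x_n)-\varepsilon\big)\qquad(n\ge N).$$

Iterating, and using $\sum_n\gamma_n=\infty$, we find

$$\Phi(x_{n+1})-\varepsilon\le\Phi(x_N)\prod_{j=N}^n(1-\gamma_j)\longrightarrow0.$$

Hence $\Phi(x_n)\to0$.

The triangle inequality gives $\|x_n-x_l\|\le\sqrt{\Phi(x_n)}+\sqrt{\Phi(x_l)}$. So $(x_n)$ is a Cauchy sequence, with a limit $x^*\in X$. Likewise,

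$$\sqrt{\Phi(x^*)}\le\|x^*-x_n\|+\sqrt{\Phi(x_n)}\to0,$$

so $y_k\to x^*$. By (3.3) and continuity, $Tx^*=x^*$ and $f(x^*)\le m_\infty\le\inf_Cf$. Thus $x^*$ solves (1.1).

Finally, any solution $p$ has $f(p)=f(x^*)\le m_\infty$, so the constant sequence $y_k=p$ satisfies (3.2). With this choice, the argument above shows that $p=\lim_nx_n=x^*$. □

## 4. Some extensions

Let $T_1,\dots,T_r:H\to H$ be nonexpansive. As in [13], one may apply the method to the problem

$$\begin{array}{ll}\text{minimize}& f(x)\\ \text{subject to}& x\in X\cap F,\end{array}\qquad F:=\bigcap_{i=1}^r\mathrm{Fix}(T_i). \tag{4.1}$$

**Corollary 4.1.** *Assume (A1) and (3.1), and let $X$ be bounded, closed and convex with $X\cap F\ne\emptyset$. Run Algorithm 1 with either*

(i) *$T:=\sum_{i=1}^r\omega_iT_i$, where $\omega_i>0$ and $\sum_{i=1}^r\omega_i=1$, or*

(ii) *$T:=S_r\cdots S_1$, where $S_i:=\frac12(I+T_i)$ and $I$ is the identity.*

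*Then $(x_n)$ converges strongly to the unique solution of (4.1).*

*Proof.* Both operators are nonexpansive and fix every point of $F$. By Theorem 3.2, it suffices to check the standard inclusion $\mathrm{Fix}(T)\subseteq F$. Let $Tx=x$ and $p\in F$.

For (i), expanding $\|T_ix-p\|^2\le\|x-p\|^2$ gives $\|x-T_ix\|^2\le2\langle x-T_ix,x-p\rangle$. The weighted sum of the right-hand sides is zero, so $x\in F$.

For (ii), put $u_0:=x$ and $u_i:=S_iu_{i-1}$. By (2.1),

$$\|u_i-p\|^2\le\|u_{i-1}-p\|^2-\|u_i-u_{i-1}\|^2.$$

Summing over $i$ and using $u_r=u_0$ shows that every $u_i$ equals $x$. Hence $x\in F$. □

**Remark 4.2.** The plain composition $T_r\cdots T_1$, used in [13, Corollary 4.1], needs a further assumption such as $\mathrm{Fix}(T_r\cdots T_1)=F$. For example, take $H=\mathbb R$, $X=[-1,1]$, $f(x)=\frac12(x-1)^2$ and $T_1=T_2=-I$. Then $T_2T_1=I$, so Theorem 3.2 gives $x_n\to1$, whereas $F=\{0\}$. This does not affect the main theorem of [13].

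## 5. Conclusion

The relaxation in Algorithm 1 acts as a quadratic penalty with weight $(1-\lambda_n)/(4\mu\alpha_n)$. Comparing the iterates with near-minimizers of the penalized problems reduces the theorem of Nimana, Paeko and Petrot to the recursion (3.8) and the completeness of $H$. Under (A1)–(A3) and (3.1), the same proof covers every $\mu>0$ and needs no Lipschitz continuity of the gradient.
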